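# The Minimax Sample Complexity of Identifying All ε-Best Arms with Slack in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of experiments needed to return every $\varepsilon$-best arm of a linear bandit and no arm more than $\varepsilon+\gamma$ below the best. The result is tight up to universal constants for every finite arm set spanning $\mathbb R^d$, $d\ge2$. It assumes standard Gaussian noise, slack $0<\gamma\le\min\{\varepsilon,1\}$, and error probability $\delta\le1/4$. The answer is
$$\frac{W_{\gamma/\varepsilon}^2+d\log(1/\delta)}{\gamma^2},$$
where $W_s$ is the largest design-optimized Gaussian width of a slab of arms of relative thickness $s$. The lower bound covers all adaptive algorithms, and $O(\log\log 3d)$ batches attain it. We also prove that the width $W$ of the whole arm set satisfies $W^2\lesssim W_s^2+d\log(5/s)$. This lets us determine the largest factor by which adaptivity can reduce the minimax complexity. It is of order $1+\min\{\log(\varepsilon/\gamma)/L,\sqrt{d/L}\}$, where $L=\log(d/\delta)$. In particular, one batch is minimax optimal on every arm set when $\varepsilon/\gamma$ is polynomial in $d/\delta$.

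**Key words:** pure exploration; linear bandits; optimal design; Gaussian width; drug discovery

## 1. Introduction

An early drug discovery campaign ends with a list of compounds. Many of them will later fail for reasons that the first assay does not measure, so the list should contain every compound whose activity is close to the best. Assays are expensive and libraries are large. A linear model of activity makes the task feasible, because each assay then carries information about many compounds.

The manuscript *Pure Exploration Linear Bandit Drug Discovery* (Anonymous n.d.) formulates this task as All $\varepsilon$-Best Arms Identification in a linear bandit. Its algorithm, LinFACTE, classifies arms in phases and accepts a slack $\gamma$ for arms just outside the target set. Its upper and lower bounds differ by a factor that includes the dimension and the logarithm of the library size. Two planning questions therefore remain. How many assays does a given library require? How many of them can be saved by choosing assays sequentially?

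We answer both questions in the worst case over the unknown parameter, separately for each library. The governing object is a *slab*, the set of arms between two nearby parallel hyperplanes. The arms close to the acceptance threshold form a slab, and the budget is the cost of estimating the hardest slab uniformly.

### 1.1. Main Contributions

The results concern finite arm sets spanning $\mathbb R^d$ with $d\ge2$. The statistical results assume standard Gaussian noise, an unrestricted parameter, $0<\gamma\le\min\{\varepsilon,1\}$, and $\delta\le1/4$.

First, we prove matching bounds of order $(W_{\gamma/\varepsilon}^2+d\log(1/\delta))/\gamma^2$ for every arm set (Theorems 1 and 2). No logarithmic factor or conditioning constant separates them. To our knowledge, no such characterization was known for this task.

Second, we prove a geometric theorem. Up to a constant factor and an additive $\sqrt{d\log(5/s)}$, some slab of relative thickness $s$ has the width of the whole arm set (Theorem 3). This holds even though each slab is allowed its own experimental design.

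Third, we determine the largest minimax gain from adaptivity, up to constants, as a function of $d$, $\varepsilon/\gamma$, and $\delta$ (Theorem 4). The gain is bounded when $\varepsilon/\gamma$ is polynomial in $d/\delta$. For binary features it is bounded for every $\varepsilon/\gamma\ge1$, and for Free–Wilson libraries we obtain the budget in closed form (Corollary 1).

### 1.2. Related Literature

**1.2.1. Drug Discovery Sequential Experiment Design.** Free and Wilson (1964) model activity as a sum of substituent effects. Negoescu et al. (2011) combine this model with the knowledge gradient to search for one good compound.

**1.2.2. Pure Exploration Problem.** Mason et al. (2020) introduced the task of finding all $\varepsilon$-good arms for unstructured bandits, and Al Marjani et al. (2022) found its complexity as $\delta\to0$. Linear and kernel versions are treated by Mason et al. (2022), Anonymous (n.d.), and Li et al. (2025). These guarantees depend on the instance. Ours depend on the arm set and are worst-case over instances, so they do not replace instance-dependent bounds.

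**1.2.3. Pure Exploration for Linear Bandits.** Soare et al. (2014) and Fiez et al. (2019) base best arm identification on optimal design. Katz-Samuels et al. (2020) introduced designs that minimize a Gaussian width.

The closest work is Maiti et al. (2026), which concerns finding *one* $\varepsilon$-best arm. They show that fixed designs need order $(W^2+d\log(1/\delta))/\varepsilon^2$ samples. They also construct an arm set on which adaptivity saves a polynomial factor. Their adaptive lower bound for general arm sets is $d\log(1/\delta)/\varepsilon^2$, with stronger bounds for particular families. Meisami (2026) studies estimation of the optimal value. Theorem 4 shows that the polynomial saving disappears when all $\varepsilon$-best arms are required and $\gamma$ is comparable to $\varepsilon$.

**1.2.4. Sources of the Techniques.** Maiti et al. (2026) use a Gaussian prior matched to a design in their fixed-design lower bound. Controlling adaptive measurements through Gaussian posteriors is classical (Plaskota 1996). Our proof of Theorem 3 uses an identity between width and integrated estimation error (Zadik 2026; see also Pathak and Zhivotovskiy 2026). It also uses chaining along posterior means, as in Khribch and Chérief-Abdellatif (2026). Its greedy conditioning step resembles correlation rounding (Raghavendra and Tan 2012).

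## 2. Problem Formulation

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants. Logarithms are natural unless a base is shown. The vector $g$ is standard Gaussian in $\mathbb R^d$, and $\|x\|_V^2=x^\top Vx$. Ties are broken in a fixed order.

### 2.1. Linear Bandits

The arm set $\mathcal A\subset\mathbb R^d$ is finite and spans $\mathbb R^d$, with $d\ge2$. Pulling $a_t\in\mathcal A$ returns $\langle a_t,\theta\rangle+\eta_t$. The parameter $\theta\in\mathbb R^d$ is unknown, and the $\eta_t$ are independent $\mathcal N(0,1)$ variables.

For nonempty $S\subseteq\mathcal A$, let $h_S(v)=\max_{a\in S}\langle a,v\rangle$, and write $h=h_{\mathcal A}$. The gap of an arm and the range of a vector are
$$\Delta_a(\theta)=h(\theta)-\langle a,\theta\rangle,\qquad R(v)=h(v)+h(-v).$$

### 2.2. All ε-Best Arms Identification with High Confidence

Let $G_\varepsilon(\theta)=\{a:\Delta_a(\theta)\le\varepsilon\}$. An algorithm consists of a sampling rule, a stopping time $\tau$, and an output $\widehat G\subseteq\mathcal A$. It may be randomized.

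**Definition 1.** An algorithm is *$\delta$-PAC* if, for every $\theta\in\mathbb R^d$,
$$\mathbb P_\theta\big(G_\varepsilon(\theta)\subseteq\widehat G\subseteq G_{\varepsilon+\gamma}(\theta)\big)\ge1-\delta .$$

Let $N^{\rm ad}$ be the infimum of $\sup_\theta\mathbb E_\theta\tau$ over $\delta$-PAC algorithms. Let $N^{\rm na}$ be the same infimum over *non-adaptive* algorithms. These choose all their pulls, possibly at random, before seeing any reward.

**Assumption 1.** $0<\gamma\le\min\{\varepsilon,1\}$ and $0<\delta\le1/4$.

We write $L=\log(d/\delta)$. Except in Definition 2 and Theorem 3, where $s$ is arbitrary, we set $s=\gamma/\varepsilon$.

### 2.3. Optimal Design

**2.3.1. G-Optimal Design.** A design is a probability distribution $p$ on $\mathcal A$, with matrix $V_p=\sum_ap(a)aa^\top$. By Kiefer and Wolfowitz (1960), there is a design $p_G$ whose matrix $V_G$ maximizes $\det V_p$ and satisfies $\max_a\|a\|^2_{V_G^{-1}}=d$.

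**2.3.2. Width-Optimal Design.** For nonempty $S\subseteq\mathcal A$ and $V\succ0$, define
$$w(S,V)=\mathbb E\,h_S(V^{-1/2}g),\qquad W(S)=\inf_{p:\,V_p\succ0}w(S,V_p),\qquad W=W(\mathcal A).$$
The infimum is over designs on all of $\mathcal A$. By Jensen's inequality, adding independent centered noise to the argument of $h_S$ cannot decrease its mean. Hence $w(S,V)$ is nonincreasing in $V$. Also $w(S,nV)=w(S,V)/\sqrt n$ and $W\le w(\mathcal A,V_G)\le d$.

**Definition 2.** For $0<s\le1$, an *$s$-slab* is a nonempty set $\{a\in\mathcal A:\langle a,u\rangle\in I\}$, where $R(u)=1$ and $I$ is a closed interval of length $s$. The *slab width* is
$$W_s=\max\{W(S):S\text{ is an }s\text{-slab}\}.$$

Thus $W_s\le W_1=W$. All these quantities are invariant under invertible linear changes of the features. Lemma EC.5 shows that $W_s^2+d\gtrsim d\log d$, so
$$W_s^2+d\log(1/\delta)\asymp W_s^2+dL. \tag{1}$$

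**2.3.3. Least Squares Estimators.** The following standard bound is proved in Section EC.6.

**Proposition 1.** *Let $V_p\succ0$ and $n>0$. There is a multiset of at most $9n+4(d+1)$ arms, called the experiment $(p,n)$, whose least squares estimator $\hat\theta$ has the following property. For each fixed nonempty $B\subseteq\mathcal A$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
$$\operatorname{err}(B):=\max_{a,b\in B}\langle a-b,\hat\theta-\theta\rangle\le\frac{3w(B,V_p)+4\sqrt{d\log(1/\delta')}}{\sqrt n}.$$

## 3. Algorithm

Our algorithm is LinSCALE (Linear Slab Classification with Adaptive Least-squares Estimation). It keeps the phased classification of LinFACTE. It uses width-optimal designs and a doubly exponential schedule of the kind familiar from batched bandits (Perchet et al. 2016).

### 3.1. Sampling Rule

Set $\rho_0=1$ and $\rho_{j+1}=2\rho_j^{3/2}$. Let $J$ be the first index with $\rho_J\ge\sqrt d$. Phases run in the order $j=J,\dots,0$. Phase $j$ has accuracy $r_j=\gamma\rho_j/2$ and error probability $\delta_j=\delta/2^{j+1}$.

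The algorithm keeps a set $U$ of undecided arms and a set $T$ of possible best arms. Each phase estimates all differences within $U\cup T$, and may pull any arm of $\mathcal A$ to do so.

### 3.2. Stopping Rule and Decision Rule

The algorithm stops when no arm is undecided and returns the accepted arms.

**Algorithm 1 (LinSCALE).** Start with $U=T=\mathcal A$ and $\widehat G=\emptyset$. For $j=J,\dots,0$:

1. Set $B=U\cup T$ and choose a design $p$ with $w(B,V_p)\le W(B)+\sqrt d$.
2. Run the experiment $(p,n_j)$, where $n_j=\big(3w(B,V_p)+4\sqrt{d\log(1/\delta_j)}\big)^2/r_j^2$. Compute $\hat\theta$ from this phase alone.
3. For $a\in B$, set $\hat\Delta_a=\max_{b\in B}\langle b-a,\hat\theta\rangle$.
4. Move each $a\in U$ with $\hat\Delta_a\le\varepsilon+\gamma-r_j$ to $\widehat G$. Delete from $U$ each arm with $\hat\Delta_a>\varepsilon+r_j$.
5. Delete from $T$ each arm with $\hat\Delta_a>r_j$.
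6. If $U=\emptyset$, return $\widehat G$.

## 4. Main Theoretical Results

### 4.1. A Lower Bound for Every Arm Set

**Theorem 1.** *Under Assumption 1, every $\delta$-PAC algorithm satisfies*
$$\sup_\theta\mathbb E_\theta\tau\gtrsim\frac{W_{\gamma/\varepsilon}^2+d\log(1/\delta)}{\gamma^2}.$$

**4.1.1. Proof Sketch of Theorem 1.** We draw $\theta$ from a Gaussian prior whose precision is a multiple of a nearly optimal design for the hardest slab. Whatever the algorithm does, the posterior precision is again a multiple of a design. A small budget therefore leaves the width of the slab almost unchanged.

Now reflect $\theta$ through its posterior mean. The reflected parameter has the same posterior law. Because the width is almost unchanged, some arm is nearly best in the slab under one parameter and nearly worst under the other. We choose the prior mean so that the threshold passes between these two values. No output is then correct for both parameters. Section EC.1 gives the proof.

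### 4.2. Upper Bound of the LinSCALE Algorithm

**Theorem 2.** *Under Assumption 1, LinSCALE is $\delta$-PAC and uses $O(\log\log 3d)$ batches. On every sample path,*
$$\tau\lesssim\frac{W_{\gamma/\varepsilon}^2+d\log(1/\delta)}{\gamma^2}.$$
*Together with Theorem 1, this gives*
$$N^{\rm ad}\asymp\frac{W_{\gamma/\varepsilon}^2+d\log(1/\delta)}{\gamma^2}. \tag{2}$$

**4.2.1. Proof Sketch of Theorem 2.** After the first phase, the active arms of phase $j$ lie in $O(\rho_j^{3/2})$ slabs. The squared accuracy is of order $\gamma^2\rho_j^2$. The costs are therefore dominated by a geometric series. Section EC.2 gives the proof.

### 4.3. Thin Slabs Carry the Width

It is immediate that $W^2\lesssim(W_s^2+d)/s$, by averaging the designs of $\lceil1/s\rceil$ parallel slabs. The true dependence on $1/s$ is only logarithmic.

**Theorem 3.** *For every finite $\mathcal A$ spanning $\mathbb R^d$, $d\ge2$, and every $0<s\le1$,*
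$$W\le68\,W_s+29\sqrt{d\log(5/s)}.$$

**4.3.1. Proof Sketch of Theorem 3.** There is a family of at most $(5/s)^{d+1}$ slabs such that any $d-1$ arms lie in one of them. We maximize a log-determinant plus an entropy over mixtures of these slabs. We then require the slabs to contain more and more prescribed arms.

The objective can fall by only $O(d)$ in total. At some stage, therefore, no additional arm changes the optimal mixture much. We show that the design of this mixture works for all arms at once. Section EC.3 gives the proof.

### 4.4. The Value of Adaptivity

**Theorem 4.** *Under Assumption 1, let*
$$\Gamma=\min\left\{\frac{\log(\varepsilon/\gamma)}{L},\sqrt{\frac dL}\right\}.$$

*(a) For every arm set,*
$$N^{\rm na}\lesssim\frac{W^2+d\log(1/\delta)}{\gamma^2}\lesssim\Big(1+\frac{\log(\varepsilon/\gamma)}L\Big)N^{\rm ad}.$$

*(b) With the supremum over finite sets spanning $\mathbb R^d$,*
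$$\sup_{\mathcal A}\frac{N^{\rm na}}{N^{\rm ad}}\asymp1+\Gamma .$$

Suppose $\varepsilon/\gamma$ is at most a fixed power of $d/\delta$. By part (a), $W$ can then replace $W_{\gamma/\varepsilon}$ in (2), and a single batch is optimal up to a constant. Part (b) shows that slabs and adaptivity are both needed in general. Section EC.4 gives the proof.

## 5. Application to the Free–Wilson Model

A Free–Wilson library has $N$ sites, with $l_n\ge2$ substituents at site $n$. A compound chooses one substituent per site, and its feature vector is the indicator of these choices. We work in the span of the arms, which has dimension $d=1+\sum_n(l_n-1)$.

**Corollary 1.** *Under Assumption 1, every arm set with $0/1$ features and span of dimension $d\ge2$ satisfies*
$$N^{\rm ad}\asymp N^{\rm na}\asymp\frac{W^2+d\log(1/\delta)}{\gamma^2}.$$
*For a Free–Wilson library, this is of order*
$$\frac{\big(\sum_{n=1}^N\sqrt{l_n\log l_n}\big)^2+d\log(1/\delta)}{\gamma^2}.$$

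For such libraries, the order of the worst-case budget does not depend on $\varepsilon\ge\gamma$, and all assays can be ordered at once. For comparison, Maiti et al. (2026) study the same arm set with the goal of finding one arm. They prove the upper bound on $W$ used here, and their adaptive lower bound has $\sum_n\sqrt{l_n}$ in its place.

## 6. Conclusion

Under Assumption 1, the minimax cost of finding all $\varepsilon$-best arms is set by the hardest slab of relative thickness $\gamma/\varepsilon$. That slab is as hard as the whole library unless it is extremely thin. Outside that case, sequential sampling can save more than a constant factor only on favorable instances.

We have not treated slack larger than $\varepsilon$, exact identification under a margin promise, or running time.

## References

Al Marjani A, Kocák T, Garivier A (2022) On the complexity of all ε-best arms identification. *ECML PKDD*, 317–332.

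Anonymous (n.d.) Pure exploration linear bandit drug discovery. Manuscript submitted to *Operations Research*.

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1):97–114.

Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41(6):1704–1721.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Fiez T, Jain L, Jamieson K, Ratliff L (2019) Sequential experimental design for transductive linear bandits. *NeurIPS* 32.

Free SM, Wilson JW (1964) A mathematical contribution to structure-activity studies. *Journal of Medicinal Chemistry* 7(4):395–399.

Guo D, Shamai S, Verdú S (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51(4):1261–1282.

Katz-Samuels J, Jain L, Karnin Z, Jamieson K (2020) An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS* 33.

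Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17:1–42.

Khribch EM, Chérief-Abdellatif BE (2026) Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12:363–366.

Li Z, Ma T, Hua C, Zhu R (2025) Identifying all ε-best arms in (misspecified) linear bandits. arXiv:2510.00073.

Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Mason B, Camilleri R, Mukherjee S, Jamieson K, Nowak R, Jain L (2022) Nearly optimal algorithms for level set estimation. *AISTATS*. arXiv:2111.01768.

Mason B, Jain L, Tripathy A, Nowak R (2020) Finding all ε-good arms in stochastic bandits. *NeurIPS* 33.

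Meisami A (2026) Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476.

Negoescu DM, Frazier PI, Powell WB (2011) The knowledge-gradient algorithm for sequencing experiments in drug discovery. *INFORMS Journal on Computing* 23(3):346–363.

Pathak R, Zhivotovskiy N (2026) Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Annals of Statistics* 44(2):660–681.

Plaskota L (1996) *Noisy Information and Computational Complexity* (Cambridge University Press).

Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Soare M, Lazaric A, Munos R (2014) Best-arm identification in linear bandits. *NeurIPS* 27.

Zadik I (2026) A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

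# E-Companion

Lemmas EC.2–EC.5 are stated and proved in Section EC.6.

## EC.1. Proof of Theorem 1

Fix a $\delta$-PAC algorithm with $n=\sup_\theta\mathbb E_\theta\tau<\infty$.

**Step 1: The confidence term.** Use the coordinates of Lemma EC.5, and let $\theta_0=\varepsilon e_1$. Then $e_1$ is a best arm, and $e_2,\dots,e_d$ have gap exactly $\varepsilon$.

Choose a design $p$ such that each $np(a)$ is at least the expected number of pulls of $a$ under $\theta_0$. Take $q$ and an index $i\in\mathcal I$ from Lemma EC.5, and set
$$y=e_1-e_i,\qquad\theta_1=\theta_0+2\gamma\,V_q^{-1}y/\|y\|^2_{V_q^{-1}}.$$
Then $\Delta_{e_i}(\theta_1)\ge\langle y,\theta_1\rangle=\varepsilon+2\gamma$. So the event $\{e_i\in\widehat G\}$ has probability at least $1-\delta$ under $\theta_0$ and at most $\delta$ under $\theta_1$.

The change-of-measure inequality (Kaufmann et al. 2016, Lemma 1) bounds the binary relative entropy of these probabilities by the sum over arms of expected pulls times reward divergence. Since $V_p\preceq2V_q$,
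$$\log\frac1{2.4\delta}\le\frac n2\|\theta_1-\theta_0\|_{V_p}^2\le\frac{4\gamma^2n}{\|y\|^2_{V_q^{-1}}}\le\frac{4\gamma^2n}{c_0d}.$$
For $\delta\le1/4$, the left side is at least $\frac13\log(1/\delta)$. Hence $n\gtrsim d\log(1/\delta)/\gamma^2$.

Set $\beta=10^{-3}$ and $C_1=1440/\beta$. It remains to prove $n\gtrsim W_s^2/\gamma^2$ when $W_s^2\ge C_1d$.

**Step 2: The prior.** Let $S\subseteq\mathcal A$ satisfy $W(S)^2\ge C_1d$, and let $\omega>0$. Choose designs with $w(S,V_{p_S})\le(1+\beta)W(S)$ and $w(\mathcal A,V_{p'})\le2W$. Define
$$q=(1-2\beta)p_S+\beta p'+\beta p_G,\qquad m=w(S,V_q)^2/\omega^2,\qquad\Lambda=mV_q.$$
Then $w(S,\Lambda)=\omega$, and
$$\frac{W(S)^2}{\omega^2}\le m\le\frac{(1+\beta)^2}{1-2\beta}\,\frac{W(S)^2}{\omega^2}. \tag{EC.1}$$
The components $p_G$ and $p'$ give
$$\sigma^2:=\max_a\|a\|_{\Lambda^{-1}}^2\le\frac d{\beta m}\le\frac{\omega^2}{1440},\qquad w(\mathcal A,\Lambda)\le\frac{2W\omega}{\sqrt\beta\,W(S)}. \tag{EC.2}$$
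For a vector $\theta_0$ to be chosen, draw $\theta=\theta_0+\zeta$ with $\zeta\sim\mathcal N(0,\Lambda^{-1})$. Write $\bar\Delta_a=\mathbb E\Delta_a(\theta)$.

**Step 3: Reflection.**

**Claim 1.** *Suppose that every $a\in S$ satisfies*
$$\bar\Delta_a-\tfrac23\omega\le\varepsilon\quad\text{and}\quad\bar\Delta_a+\tfrac23\omega>\varepsilon+\gamma. \tag{EC.3}$$
*Then $n>\beta W(S)^2/\omega^2$.*

*Proof.* Otherwise $n\le\beta m$. Let $\mathcal H$ contain the algorithm's random seed and its history up to time $\tau$. It determines $\widehat G$.

The sampling and stopping rules contribute factors to the likelihood that do not depend on $\theta$. The posterior of $\zeta$ given $\mathcal H$ is therefore Gaussian, with some mean $\hat\zeta$ and with precision
$$\Lambda'=\Lambda+\sum_{t\le\tau}a_ta_t^\top .$$
Put $\xi=\zeta-\hat\zeta$, $\zeta'=\hat\zeta-\xi$, and $\theta'=\theta_0+\zeta'$. By symmetry of the posterior, $(\theta',\mathcal H)$ and $(\theta,\mathcal H)$ have the same law. Thus $\widehat G$ is correct for both $\theta$ and $\theta'$ with probability at least $1-2\delta\ge1/2$.

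On every sample path, $\Lambda'/(m+\tau)$ is the matrix of a design. By Jensen's inequality and (EC.1),
$$\mathbb Eh_S(\xi)=\mathbb E\,w(S,\Lambda')\ge\mathbb E\frac{W(S)}{\sqrt{m+\tau}}\ge\frac{W(S)}{\sqrt{(1+\beta)m}}\ge(1-3\beta)\omega .$$
Let $\hat a$ maximize $\langle a,\xi\rangle$ over $S$. Define the nonnegative variables
$$Z=h_S(\zeta)-\langle\hat a,\zeta\rangle,\qquad Z'=h_S(-\zeta')+\langle\hat a,\zeta'\rangle .$$
Since $\zeta-\zeta'=2\xi$, we have $\mathbb E(Z+Z')=2\omega-2\mathbb Eh_S(\xi)\le6\beta\omega$. By Markov's inequality, $Z+Z'\le\omega/6$ except with probability $0.036$.

Next let $F=h(\theta)-h_S(\zeta)$ and $F'=h(\theta')+h_S(-\zeta')$. Their means are $\mathbb Eh(\theta)-\omega$ and $\mathbb Eh(\theta)+\omega$. Each is a $2\sigma$-Lipschitz function of a standard Gaussian vector, so it has variance at most $4\sigma^2$. By (EC.2) and Chebyshev's inequality, each is within $\omega/6$ of its mean except with probability $0.1$.

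With probability greater than $3/4$, all three events hold. In that case,
$$\Delta_{\hat a}(\theta)=F+Z-\langle\hat a,\theta_0\rangle\le\bar\Delta_{\hat a}-\tfrac23\omega\le\varepsilon,$$
$$\Delta_{\hat a}(\theta')=F'-Z'-\langle\hat a,\theta_0\rangle\ge\bar\Delta_{\hat a}+\tfrac23\omega>\varepsilon+\gamma .$$
No output is then correct for both parameters. This is a contradiction. □

**Step 4: Placing the threshold.** Let $C_2=48^2/\beta$.

*Case 1: $\varepsilon\le C_2\gamma$.* Take $S=\mathcal A$, $\omega=2\varepsilon$, and $\theta_0=0$. Then $\bar\Delta_a=2\varepsilon$ for all $a$, and (EC.3) holds because $\gamma\le\varepsilon$. Claim 1 gives $n>\beta W^2/(4\varepsilon^2)\gtrsim W_s^2/\gamma^2$.

*Case 2: $\varepsilon>C_2\gamma$.* Take $\omega=6\gamma$ and an $s$-slab $S$ with $W(S)=W_s$. Let $u$ be its direction, and fix $c\in S$. Since $\Delta_c(u)+\Delta_c(-u)=R(u)=1$, we may change the sign of $u$ so that $\Delta_c(u)\ge1/2$.

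Consider the continuous function $\psi(t)=\mathbb E\Delta_c(tu+\zeta)$. Lemmas EC.3 and EC.4 give $W^2\le4\lceil1/s\rceil(W_s^2+d)\le16W_s^2/s$. By (EC.2),
$$\psi(0)=w(\mathcal A,\Lambda)\le48\sqrt{\varepsilon\gamma/\beta}\le\varepsilon .$$
By Jensen's inequality, $\psi(2\varepsilon)\ge\Delta_c(2\varepsilon u)\ge\varepsilon$. Choose $t\in[0,2\varepsilon]$ with $\psi(t)=\varepsilon$, and set $\theta_0=tu$. For $a\in S$,
$$|\bar\Delta_a-\varepsilon|=t\,|\langle c-a,u\rangle|\le2\varepsilon s=2\gamma .$$
So (EC.3) holds, and Claim 1 gives $n>\beta W_s^2/(36\gamma^2)$. □

## EC.2. Proof of Theorem 2

**Step 1: Correctness.** Apply Proposition 1 in each phase, conditionally on the past. With probability at least $1-\delta$, every executed phase $j$ has $\operatorname{err}(B)\le r_j$. We work on this event.

A best arm in $T$ has $\hat\Delta_a\le r_j$, so it never leaves $T$. It follows that $|\hat\Delta_a-\Delta_a(\theta)|\le r_j$ for all $a\in B$. Accepted arms therefore have gap at most $\varepsilon+\gamma$, and arms deleted from $U$ have gap greater than $\varepsilon$. In phase $0$, the two cutoffs in line 4 coincide, so every arm is decided.

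**Step 2: The number of samples.** In phase $J$, we have $W(B)^2/\rho_J^2\le d^2/d=d$.

Suppose a phase $j<J$ is executed, and let $\hat\theta$ be the estimate from phase $j+1$. Some arm remained undecided, so $R(\hat\theta)\ge\varepsilon-r_{j+1}$. On each of $U$ and $T$, the values $\langle a,\hat\theta\rangle$ lie in an interval of length at most $2r_{j+1}$. By Lemma EC.4, $B$ is covered by at most $12r_{j+1}/\gamma=12\rho_j^{3/2}$ slabs of thickness $s$. Lemma EC.3 gives
$$W(B)^2\le48\rho_j^{3/2}(W_s^2+d).$$
These bounds hold on every sample path. Since $\rho_j\ge2^j$,
$$\gamma^2\sum_jn_j\lesssim d+\sum_{j\ge0}\left(\frac{W_s^2+d}{\rho_j^{1/2}}+\frac{d\log(2^{j+1}/\delta)}{\rho_j^2}\right)\lesssim W_s^2+d\log(1/\delta).$$

Finally, $\log_2\rho_j=2((3/2)^j-1)$, so $J+1=O(\log\log3d)$. The total number of pulls is at most $9\sum_jn_j+4(d+1)(J+1)$. The last term is $O(d\log d)$, which is absorbed using (1) and $\gamma\le1$. □

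## EC.3. Proof of Theorem 3

### EC.3.1. Preliminary: Combining Designs

The next lemma combines width bounds that hold for different subsets under different designs.

**Lemma EC.1.** *Let $T\subset\mathbb R^d$ be finite, with $\|x\|^2\le D$ on $T$, and let $D,\kappa>0$. Let $(S_u,V_u)$ be a finite family with $S_u\subseteq T$, $V_u\succ0$, and $w(S_u,V_u)\le\omega$. Suppose there are distributions $\pi$ and $(\pi_x)_{x\in T}$ on the indices such that, for every $x\in T$,*
$$\pi_x\{u:x\in S_u\}=1,\qquad\mathbb E_{u\sim\pi_x}V_u\preceq I,\qquad\mathrm{KL}(\pi_x,\pi)\le\kappa .$$
*Then $w(T,I)\le16\omega+9\sqrt{D\kappa}$.*

*Proof.* Let $X$ maximize $\langle x,g\rangle$ over $T$. Given $g$, draw $U_1,U_2,\dots$ independently from $\pi_X$. Let $Y_t=tX+B_t$, where $B_t$ is an independent standard Brownian motion in $\mathbb R^d$. The endpoint $Y_t$ is sufficient for $X$ given the path up to time $t$.

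Put $Q_u=(I+V_u)^{-1}\preceq I$. Matrix inversion is operator convex, so
$$\mathbb E[Q_{U_1}\mid X]\succeq I/2. \tag{EC.4}$$
For $z>0$ and $k\ge0$, define
$$f(z)=\mathbb E\big\|X-\mathbb E[X\mid Y_{z^2},U_1]\big\|^2_{Q_{U_1}},\qquad m_k(z)=\mathbb E\big\|X-\mathbb E[X\mid Y_{z^2},U_1,\dots,U_k]\big\|^2 .$$
The function $f$ is nonincreasing, since the posterior mean minimizes the weighted error and a longer path gives more information.

**Claim 1.** $\int_0^\infty f(z)\,dz\le2\omega$.

Condition on $U_1=u$. Write $T_u=Q_u^{1/2}S_u$ and $x=Q_u^{1/2}X\in T_u$. Adding independent $\mathcal N(0,I-Q_u)$ noise to $Q_u^{1/2}Y_{z^2}/z$ produces $zx+g'$, where $g'$ is standard Gaussian and independent of $x$.

From this observation, the least squares estimator $\hat x_z\in T_u$ is the maximizer in
$$\phi(z)=\max_{y\in T_u}\Big\{\langle y-x,g'\rangle-\frac z2\|y-x\|^2\Big\}.$$
For fixed $x$ and $g'$, the function $\phi$ is piecewise linear and vanishes for large $z$. Its derivative is $-\|\hat x_z-x\|^2/2$ almost everywhere. This gives the identity of Zadik (2026):
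$$\int_0^\infty\mathbb E\|\hat x_z-x\|^2dz=2\,\mathbb E\phi(0)=2w(S_u,I+V_u)\le2\omega .$$
The posterior mean has no larger risk than $\hat x_z$. Averaging over $u$ proves the claim.

**Claim 2.** $m_k(z)\le2^{-k}D+2f(z)$.

Fix $z$ and write $\hat X_k=\mathbb E[X\mid Y_{z^2},U_1,\dots,U_k]$ and $Q=Q_{U_{k+1}}$. Given $X$, the matrix $Q$ is independent of $\hat X_k$. By (EC.4),
$$\tfrac12m_k\le\mathbb E\|X-\hat X_k\|_Q^2=\mathbb E\|X-\hat X_{k+1}\|_Q^2+\mathbb E\|\hat X_{k+1}-\hat X_k\|_Q^2\le f(z)+m_k-m_{k+1}.$$
The cross term vanishes because $Q$ and both estimates are functions of $(Y_{z^2},U_1,\dots,U_{k+1})$. In the last step, the first term is at most the weighted error of the estimate based on $(Y_{z^2},U_{k+1})$ alone, which is $f(z)$. The second term is bounded using $Q\preceq I$.

Thus $m_{k+1}\le m_k/2+f(z)$. Since $m_0\le D$, the claim follows.

**Chaining.** For $j\ge0$, let $z_j=2^j\sqrt{\kappa/D}$. Let $\mathcal F_j$ be generated by $(Y_t)_{t\le z_j^2}$ and $U_1,\dots,U_{2j}$. Write $\mathrm I$ for mutual information.

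Comparison with the product measure $\pi^{\otimes k}$ gives $\mathrm I(X;U_1,\dots,U_k)\le k\kappa$. The identity of Guo et al. (2005), applied conditionally, states that
$$\mathrm I(X;Y_{z^2}\mid U_1,\dots,U_k)=\int_0^zv\,m_k(v)\,dv .$$
By the chain rule and Claim 2,
$$\mathrm I_j:=\mathrm I(X;\mathcal F_j)\le(2j+1)\kappa+2\int_0^{z_j}vf(v)\,dv. \tag{EC.5}$$

Let $\bar X_j=\mathbb E[X\mid\mathcal F_j]$ and $\bar X_{-1}=\mathbb EX$. Put $M_j=\mathbb E\|X-\bar X_j\|^2$. Then $M_{-1}\le D$, and for $j\ge0$ we have $M_j\le4^{-j}D+2f(z_j)$, which tends to zero.

A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $\mathcal N(0,I)$. Together with data processing, this gives
$$\mathbb E\|\mathbb E[g\mid\mathcal F_j]\|^2\le2\,\mathrm I(g;\mathcal F_j)\le2\,\mathrm I_j.$$
By the Cauchy–Schwarz inequality,
$$w(T,I)=\sum_{j\ge0}\mathbb E\big\langle\bar X_j-\bar X_{j-1},\mathbb E[g\mid\mathcal F_j]\big\rangle\le\sum_{j\ge0}\sqrt{2M_{j-1}\mathrm I_j}\le\sum_{j\ge0}\frac{z_jM_{j-1}}2+\sum_{j\ge0}\frac{\mathrm I_j}{z_j}.$$
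Since $z_jf(z_j)\le2\int_{z_j/2}^{z_j}f$, the first sum on the right is at most $\frac52\sqrt{D\kappa}+4\int_0^\infty f$. Since $\sum_{j:z_j\ge v}z_j^{-1}\le2/v$, inequality (EC.5) bounds the second by $6\sqrt{D\kappa}+4\int_0^\infty f$. Claim 1 completes the proof. □

### EC.3.2. Step 1: A Small Family of Slabs

We construct a family $\mathcal S$ of at most $(5/s)^{d+1}$ $s$-slabs such that any $d-1$ arms lie in a common member.

The function $R$ is a seminorm. Its kernel has dimension at most one, because $\mathcal A$ spans $\mathbb R^d$. The usual volume bound, applied in the quotient, gives an $(s/2)$-net of $\{R=1\}$ in this seminorm with at most $(1+4/s)^d\le(5/s)^d$ points.

For each net point $u'$, take the intervals of length $s$ with left endpoints
$$\min_a\langle a,u'\rangle+is/2,\qquad i=0,\dots,\lfloor2/s\rfloor .$$
There are at most $3/s$ of them. Let $\mathcal S$ consist of the resulting nonempty slabs.

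Let $P$ be a set of at most $d-1$ arms. The vectors $u$ for which $\langle a,u\rangle$ is constant on $P$ form a subspace of dimension at least two. One of them therefore has $R(u)=1$. Under the nearest net point, the values on $P$ differ by at most $s/2$. So $P$ lies in a member of $\mathcal S$.

### EC.3.3. Step 2: A Mixture That No Arm Changes Much

Fix $\omega>W_s$ and put $\ell=\log(5/s)$. For each $S\in\mathcal S$, choose a design matrix $V_S\succ0$ with $w(S,V_S)\le\omega$. For a distribution $\pi$ on $\mathcal S$ with Shannon entropy $H(\pi)$, define
$$M(\pi)=V_G+\sum_S\pi(S)V_S,\qquad\Phi(\pi)=\log\frac{\det M(\pi)}{\det V_G}+\frac{H(\pi)}\ell .$$
The matrix $M(\pi)/2$ is a design matrix, and $V_G$ maximizes the determinant. Hence
$$0\le\Phi(\pi)\le d\log2+d+1\le5(d-1).$$

For $|P|\le d-1$, let $\Psi(P)$ be the maximum of $\Phi$ over distributions supported on slabs containing $P$. Step 1 shows that such distributions exist.

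Start with $P=\emptyset$. Add, $d-1$ times, an arm that decreases $\Psi$ the most. The total decrease is at most $5(d-1)$, so some step decreases $\Psi$ by at most $5$. At that step, $|P|\le d-2$ and
$$\Psi(P)-\Psi(P\cup\{a\})\le5\qquad\text{for every }a\in\mathcal A. \tag{EC.6}$$

Let $\pi$ and $\pi_a$ attain $\Psi(P)$ and $\Psi(P\cup\{a\})$. Entropy has infinite slope at the boundary of the simplex, so $\pi$ gives positive mass to every slab containing $P$. The derivative of $\Phi$ at $\pi$ in the direction $\pi_a-\pi$ is therefore zero.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M(\pi)^{-1}M(\pi_a)$. Subtracting the vanishing linear term gives
$$\Phi(\pi)-\Phi(\pi_a)=\sum_{i=1}^d(\lambda_i-1-\log\lambda_i)+\frac{\mathrm{KL}(\pi_a,\pi)}\ell .$$
All terms are nonnegative, and $\lambda-1-\log\lambda>5$ for $\lambda\ge9$. By (EC.6), every arm $a$ satisfies
$$\mathbb E_{S\sim\pi_a}V_S\preceq M(\pi_a)\preceq9M(\pi),\qquad\mathrm{KL}(\pi_a,\pi)\le5\ell .$$

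### EC.3.4. Step 3: Conclusion

Change coordinates so that $9M(\pi)=I$. Since $M(\pi)\succeq V_G$, every arm has $\|a\|^2\le d/9$. Lemma EC.1 with $D=d/9$ and $\kappa=5\ell$ gives $w(\mathcal A,I)\le16\omega+3\sqrt{5d\ell}$.

The matrix $I/18=M(\pi)/2$ is a design matrix. Hence
$$W\le\sqrt{18}\,w(\mathcal A,I)\le68\omega+29\sqrt{d\ell}.$$
Letting $\omega\downarrow W_s$ finishes the proof. □

## EC.4. Proof of Theorem 4

In Steps 1 and 2, we run one experiment and return $\widehat G=\{a:\Delta_a(\hat\theta)\le\varepsilon+\gamma/2\}$.

**Step 1: Part (a).** The output is correct whenever $\operatorname{err}(\mathcal A)\le\gamma/2$. Proposition 1 with a nearly width-optimal design gives the first inequality; this is the fixed design of Maiti et al. (2026). Theorem 3 gives $W^2\lesssim W_s^2+d+d\log(1/s)$. The second inequality now follows from (1) and (2).

**Step 2: The upper bound in part (b).** By part (a), it suffices to prove $N^{\rm na}\lesssim(1+\sqrt{d/L})N^{\rm ad}$.

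**Claim 1.** *Every $s$-slab $S$ satisfies $w(S,V_G)\le2\sqrt{dW_s}$.*

*Proof.* Take coordinates with $V_G=I$. Every design matrix $V\succ0$ then has trace at most $d$. For $\lambda>0$, let $\Pi$ project onto the eigenvectors of $V$ with eigenvalue above $\lambda$. Its rank is at most $d/\lambda$, and $I-\Pi\preceq\lambda V^{-1}$. Thus
$$w(S,I)\le\mathbb Eh_S((I-\Pi)g)+\sqrt d\,\mathbb E\|\Pi g\|\le\sqrt\lambda\,w(S,V)+d/\sqrt\lambda .$$
Optimize over $V$ and $\lambda$. □

Run the experiment $(p_G,n)$ with $n=C(dW_s+dL)/\gamma^2$, where $C$ is a large universal constant. Let $r=\gamma\sqrt d$. By Proposition 1, $\operatorname{err}(\mathcal A)\le r$ with probability at least $1-\delta/2$. On this event, every arm with $|\Delta_a(\theta)-\varepsilon|>2r$ is classified correctly.

If any other arm exists, then $R(\theta)\ge\varepsilon-2r$. By Lemma EC.4, the fixed set
$$B=\{a:\Delta_a(\theta)\le r\ \text{ or }\ |\Delta_a(\theta)-\varepsilon|\le2r\}$$
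is covered by at most $24\sqrt d$ slabs. Claim 1 and Lemma EC.2 give $w(B,V_G)^2\lesssim dW_s+d\log d$. So $\operatorname{err}(B)\le\gamma/2$ with probability at least $1-\delta/2$.

On both events, $B$ contains the true and the empirical best arms. All gaps in $B$ are then estimated within $\gamma/2$, and the output is correct. Therefore
$$\frac{N^{\rm na}}{N^{\rm ad}}\lesssim\frac{dW_s+dL}{W_s^2+dL}\le1+\sqrt{d/L}.$$

**Step 3: An arm set for the lower bound.** Since $N^{\rm na}\ge N^{\rm ad}$, we may assume $\Gamma\ge C_0$ for a large universal constant $C_0$. Set
$$m=\lfloor\Gamma L/4\rfloor,\qquad k=\lfloor d/(m+1)\rfloor,\qquad s_0=e^{-4m}.$$
Then $s\le s_0$, $m^2\le dL$, $m\le d/4$, and $k\ge d/(4m)$. Also $m\ge C_0L/5$ and $d\ge C_0^2L$. For large $C_0$, it follows that
$$m\ge23,\qquad d^{-3/2}\le1/10,\qquad16d^{7/2}2^m\le e^{2m}. \tag{EC.7}$$

Choose disjoint blocks $E_1,\dots,E_k\subseteq\{k+1,\dots,d\}$ of $m$ coordinates each. Let $\mathcal C_j$ consist of the vectors with entries $\pm1/\sqrt m$ on $E_j$ and zeros elsewhere.

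For $x\in\mathcal C_j$, put $a_x=x+z_x$. Coordinate $j$ of $z_x$ is zero. All remaining coordinates of all the $z_x$ are independent and uniform on $[-d^{-2},d^{-2}]$. Define
$$\mathcal A_j=\{a_x:x\in\mathcal C_j\},\qquad\mathcal A=\{e_1,\dots,e_d\}\cup\mathcal A_1\cup\dots\cup\mathcal A_k .$$
We have $\|z_x\|\le d^{-3/2}$, and all arms have norm at most $2$.

**Claim 2.** *With positive probability, every $s$-slab is contained in the union of one $\mathcal A_j$ and at most $9d$ other arms.*

*Proof.* Take an $s_0$-net of the Euclidean unit sphere with at most $(3/s_0)^d$ points. Rescale the direction of a slab to unit length. Its values then lie in an interval of length $4s_0$. Under the nearest net point, they lie in an interval of length $8s_0$ within $[-2,2]$. That interval is contained in one of at most $1/s_0$ fixed intervals of length $16s_0$.

Fix a net point $u$ and one such interval. Let $j(u)$ maximize $|u_j|$ over $j\le k$. For $j\ne j(u)$, we have $u_j^2\le1/2$, so some coordinate $l\ne j$ has $|u_l|\ge1/\sqrt{2d}$. Hence the variables $\langle a_x,u\rangle$ from groups other than $j(u)$ have densities at most $d^{5/2}$.

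These variables are independent. By (EC.7), their probabilities of falling in the interval sum to at most $16d^{7/2}2^ms_0\le\sqrt{s_0}$. The probability that at least $8d$ of them do so is at most $s_0^{4d}$. A union bound gives failure probability at most $3^ds_0^{3d-1}<1$. Adding the $d$ basis arms proves the claim. □

Fix such a realization. For a slab associated with $\mathcal A_j$, mix the uniform design on $\{e_l:l\in E_j\}$ equally with the uniform design on all basis arms. Its matrix $V$ satisfies $w(\mathcal A_j,V)\le\sqrt2\,m+1$ and $\max_a\|a\|_{V^{-1}}^2\le8d$.

Singletons have width zero, so Lemma EC.2 gives $W_s^2\lesssim m^2+d\log d\lesssim dL$. By Theorem 2,
$$N^{\rm ad}\lesssim dL/\gamma^2. \tag{EC.8}$$

**Step 4: Non-adaptive algorithms on this arm set.** Consider a non-adaptive $\delta$-PAC algorithm with finite expected sample size $n$. The matrix $\bar V=\mathbb E\sum_ta_ta_t^\top$ does not depend on $\theta$ and has trace at most $4n$. Choose $j$ with $\sum_{l\in E_j}\bar V_{ll}\le4n/k$. Set
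$$\theta_0=(\varepsilon+3.5\gamma)e_j,\qquad\theta_x=\theta_0+4\gamma x\quad(x\in\mathcal C_j).$$

Under $\theta_x$, the arm $e_j$ is best, because $\varepsilon\ge\gamma$ and $d^{-3/2}\le1/10$. For $y\in\mathcal C_j$, the mean of $a_y$ is within $0.4\gamma$ of $4\gamma\langle y,x\rangle$. So $a_x$ has gap below $\varepsilon$, while $a_y$ has gap above $\varepsilon+\gamma$ whenever $\langle y,x\rangle\le1/2$.

Let $a_{\hat y}$ be the first member of $\widehat G\cap\mathcal A_j$, with an arbitrary $\hat y\in\mathcal C_j$ if this set is empty. Draw $x$ uniformly from $\mathcal C_j$. If the data come from $\theta_x$, then $\langle\hat y,x\rangle>1/2$ with probability at least $3/4$. If the data come from $\theta_0$, they are independent of $x$, and Hoeffding's inequality bounds this probability by $e^{-m/8}$.

Data processing for the relative entropy between these two joint laws gives
$$\frac m{16}\le\frac34\cdot\frac m8-\log2\le8\gamma^2\,\mathbb E[x^\top\bar Vx]\le\frac{32\gamma^2n}{km}.$$
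Thus $N^{\rm na}\gtrsim km^2/\gamma^2\gtrsim dm/\gamma^2$. With (EC.8), we obtain $N^{\rm na}/N^{\rm ad}\gtrsim m/L\gtrsim\Gamma$. □

## EC.5. Proof of Corollary 1

A nonconstant binary coordinate splits $\mathcal A$ into two sets, each contained in an $s$-slab. Lemma EC.3 gives $W^2\le8(W_s^2+d)$. The first statement follows from (2) and Theorem 4(a).

For a Free–Wilson library, let $\xi\sim\mathcal N(0,V_p^{-1})$ on the span of the arms. Then $h(\xi)=\sum_n\max_i\xi_{n,i}$. For substituents $i\ne i'$ at site $n$,
$$\operatorname{Var}(\xi_{n,i}-\xi_{n,i'})=\sup_v\frac{(v_{n,i}-v_{n,i'})^2}{\mathbb E_{a\sim p}\langle a,v\rangle^2},$$
where the supremum is over $v$ with nonzero denominator.

Under the uniform design, the sites are independent. The denominator is then at least the variance contributed by site $n$, which is at least $(v_{n,i}-v_{n,i'})^2/(2l_n)$. Hence $\mathbb E\max_i\xi_{n,i}\le2\sqrt{l_n\log l_n}$.

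For an arbitrary design, let $p_{n,i}$ be the probability of using substituent $i$ at site $n$. Taking $v$ to be its indicator shows that the variance above is at least $1/p_{n,i}$. More than $l_n/2$ substituents have $p_{n,i}\le2/l_n$. Sudakov's inequality gives $\mathbb E\max_i\xi_{n,i}\gtrsim\sqrt{l_n\log l_n}$. Summing over sites proves $W\asymp\sum_n\sqrt{l_n\log l_n}$. □

## EC.6. Technical Lemmas

We use two standard facts (Boucheron et al. 2013).

- **Gaussian concentration.** If $F$ is a $\sigma$-Lipschitz function of $g$, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. In particular, $\operatorname{Var}F\le\sigma^2$.
- **Sudakov's inequality.** If $k$ centered jointly Gaussian variables have pairwise differences of variance at least $v$, their expected maximum is $\gtrsim\sqrt{v\log k}$.

**Lemma EC.2.** *Let $V\succ0$ and $\sigma=\max_a\|a\|_{V^{-1}}$. For nonempty $S_1,\dots,S_k\subseteq\mathcal A$,*
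$$w(S_1\cup\dots\cup S_k,V)\le\max_iw(S_i,V)+\sigma\sqrt{2\log k}.$$

*Proof.* Each $h_{S_i}(V^{-1/2}g)$ is $\sigma$-Lipschitz in $g$. Apply the maximal inequality for sub-Gaussian variables to their centered versions. □

**Lemma EC.3.** *If a nonempty $B\subseteq\mathcal A$ is covered by $k$ $s$-slabs, then $W(B)^2\le4k(W_s^2+d)$.*

*Proof.* Give weight $1/2$ to $p_G$ and weight $1/(2k)$ to a nearly optimal design for each slab. Lemma EC.2 gives $W(B)\le\sqrt{2k}\,W_s+2\sqrt{d\log k}$. Square this and use $2\log k\le k$. □

**Lemma EC.4.** *The set $\mathcal A$ is covered by at most $\lceil1/s\rceil$ $s$-slabs. Moreover, let $r\ge\gamma/2$ and $R(v)\ge\varepsilon-r$, and let $I$ be an interval of length at most $2r$. Then $\{a:\langle a,v\rangle\in I\}$ is covered by at most $6r/\gamma$ $s$-slabs.*

*Proof.* For the first statement, take any $u$ with $R(u)=1$ and cut its range into intervals of length $s$.

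If $r>\varepsilon/2$, this cover has at most $\lceil2r/\gamma\rceil$ members. If $r\le\varepsilon/2$, then $R(v)\ge\varepsilon/2$. After division by $R(v)$, the interval has length at most $4r/\varepsilon$, so $\lceil4r/\gamma\rceil$ slabs suffice. Both counts are at most $6r/\gamma$. □

The next lemma uses a basis of maximal volume, also called a barycentric spanner (Awerbuch and Kleinberg 2008).

**Lemma EC.5.** *Let $c_0=(2e)^{-4}$. There are coordinates in which $e_1,\dots,e_d\in\mathcal A\subseteq[-1,1]^d$ and the following holds. For any design $p$, let $q$ be its equal mixture with the uniform design on $e_1,\dots,e_d$. Then there is $\mathcal I\subseteq\{2,\dots,d\}$ with $|\mathcal I|\ge d/4$ such that*
$$\|e_i-e_{i'}\|_{V_q^{-1}}^2\ge c_0d\qquad\text{for all }i\in\mathcal I\text{ and }i'<i .$$
*Consequently, $W_s^2+d\gtrsim d\log d$.*

*Proof.* Choose $d$ arms with the largest absolute determinant and map them to $e_1,\dots,e_d$. Any $d$ arms now have determinant at most one in absolute value. By Cramer's rule, $\mathcal A\subseteq[-1,1]^d$.

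The Cauchy–Binet formula gives $\det V_q\le1/d!\le(e/d)^d$. Also $V_q\succeq I/(2d)$. Let $\xi\sim\mathcal N(0,V_q^{-1})$ and $v_i=\operatorname{Var}(\xi_i\mid\xi_1,\dots,\xi_{i-1})$. Then
$$v_i\le2d,\qquad\prod_iv_i=\det V_q^{-1}\ge(d/e)^d .$$
If more than $d/4$ indices had $v_i<c_0d$, the product would be less than $c_0^{d/4}(2d)^d=(d/e)^d$. Hence $\mathcal I=\{i\ge2:v_i\ge c_0d\}$ has at least $3d/4-1\ge d/4$ elements. For $i'<i$, we have $\operatorname{Var}(\xi_i-\xi_{i'})\ge v_i$, which proves the displayed bound.

Finally, $e_2,\dots,e_d$ lie in one $s$-slab with direction $e_1/R(e_1)$. If $V_p\succ0$, then $V_p^{-1}\succeq V_q^{-1}/2$. Sudakov's inequality for $\{e_i:i\in\mathcal I\}$ gives $W_s^2\gtrsim d\log(d/4)$ when $d\ge4$. The remaining dimensions are immediate. □

**Proof of Proposition 1.** We use the following case of Batson et al. (2012, Theorem 3.1). For finitely many vectors $v_i\in\mathbb R^k$, there are weights $c_i\ge0$, at most $4k$ of them nonzero, such that
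$$\sum_iv_iv_i^\top\preceq\sum_ic_iv_iv_i^\top\preceq9\sum_iv_iv_i^\top .$$
Let $q=(p+p_G)/2$, and apply this to the vectors $\sqrt{q(a)}\,(a,1)\in\mathbb R^{d+1}$. We obtain $\sum_ac_aq(a)\le9$ and $\sum_ac_aq(a)aa^\top\succeq V_q$.

Pull each arm $\lceil nc_aq(a)\rceil$ times. This uses at most $9n+4(d+1)$ pulls and gives an information matrix $V\succeq nV_q$. The error $\hat\theta-\theta$ has the law of $V^{-1/2}g$.

Thus $\operatorname{err}(B)$ has mean $2w(B,V)\le3w(B,V_p)/\sqrt n$, and it is $2\sqrt{2d/n}$-Lipschitz in $g$. Gaussian concentration gives the stated bound. □
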